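# Randomized algorithms for semidefinite optimization need nearly √n calls to an exact Newton oracle with arbitrary positive scalings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study algorithms for semidefinite optimization that access the constraints only by solving Newton systems. An algorithm may be randomized, receives exact solutions, and has unlimited computing power. It may choose any right-hand side and any scaling operator with positive definite symmetric part, however ill-conditioned. For large $n$ divisible by 4, we construct a random problem of order $n$ with $n(n+1)/4$ constraints and a perfectly centered starting point. With probability at least $1-1/n$, an algorithm that solves at most $\sqrt n/\log^9n$ systems fails to remove more than a fraction $1/\log^2n$ of the duality gap. For fixed accuracy, the classical $O(\sqrt n)$ bound is therefore optimal in this model up to a polylogarithmic factor.

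**Key words:** Semidefinite optimization, interior-point method, predictor-corrector algorithm, randomized algorithm, oracle complexity

## 1. Introduction

Interior-point methods (IPMs) reduce the duality gap of a semidefinite optimization (SDO) problem of order $n$ by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations [16, 17]. Much later work analyzes the devices used in practice, among them wide neighborhoods [1, 12], correctors [9, 13], and curved steps [25]. Pirhaji, Zangiabadi, and Mansouri [18] combine all three. Their bound is $O(\sqrt n\log\varepsilon^{-1})$ for the Nesterov–Todd (NT) direction and $O(n\log\varepsilon^{-1})$ for the Helmberg–Kojima–Monteiro (HKM) directions. One would like to know whether any other choice of scalings, right-hand sides, neighborhoods, or arcs can lower the exponent $1/2$.

The classical lower bounds restrict the way an algorithm moves. Todd and Ye [22] proved a bound of order $n^{1/3}$ for a class of long-step methods. Deza et al. [8] and Allamigeon et al. [2, 3] obtained bounds for methods that stay near a central path.

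Randomization is a further resource. Lee and Sidford [11] use random right-hand sides to estimate leverage scores, and they solve linear problems of rank $m$ with $\widetilde O(\sqrt m)$ linear systems. Song and Zhang [20] recently constructed a barrier with parameter $\widetilde O(m)$ for SDO with $m$ constraints. These results leave the exponent of $n$ unchanged when $m\ge n$.

Lower bounds against randomized algorithms are known for matrix-vector queries [4, 7, 19]. Newton systems are harder to control. Their solutions depend nonlinearly on the data, the algorithm can tune a system to be nearly singular, and it can subtract exact solutions to expose arbitrarily small effects.

Our main result, Theorem 4.13, shows that these freedoms do not lower the exponent. We give one distribution of problems, with $m=n(n+1)/4$, on which every randomized algorithm that accesses the constraints only through Newton systems needs more than $\sqrt n/\log^9n$ of them to reduce the gap by a constant factor. The scaling operators must have positive definite symmetric part. No bound is imposed on their condition numbers, and the answers contain no noise or rounding.

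The problems contain a chain of hidden directions, an idea from first-order complexity [15, 24]. Our directions are built from random rank-one matrices. Such a matrix is invisible in Gaussian noise when its relative size is well below $n^{-1/2}$ [14], and the related eigenvalue transition is used for query bounds in [19]. The proof has three steps:

1. A certain combination of the primal and dual directions is nearly Gaussian for every positive scaling.
2. A local change of the chain shows that its distant parts stay hidden given all the answers.
3. One further system advances by only $O(\log n)$ links.

Section 2 defines the model, and Section 3 constructs the problems. Section 4 contains the analysis, with the main result in Section 4.4. Section 5 states what remains open.

We use the following notation. $S^n$ is the space of symmetric matrices with the trace inner product, and $N=n(n+1)/2$ is its dimension. The Frobenius, spectral, and Euclidean norms are $\|\cdot\|_F$, $\|\cdot\|$, and $|\cdot|$. For a tuple of matrices, $\|\cdot\|_F^2$ is the sum of their squared norms. The traceless part of $Z$ is $Z^\circ$. An operator $\mathcal H$ is *positive* if $\langle Z,\mathcal HZ\rangle>0$ for all $Z\ne0$; it need not be self-adjoint. Its compression to a subspace $\mathcal L$ is $\mathcal H|\mathcal L$. The letter $C$ denotes constants that may change between occurrences. Throughout, $n$ is large and divisible by 4, and $m=N/2$.

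## 2. Semidefinite optimization and preliminaries

For linearly independent $A_1,\dots,A_m\in S^n$, consider
$$\min\{\mathrm{Tr}X:\ \langle A_i,X\rangle=\mathrm{Tr}A_i,\ X\succeq0\},\qquad \max\Big\{\sum_iy_i\mathrm{Tr}A_i:\ \sum_iy_iA_i+S=I,\ S\succeq0\Big\}.$$
Let $\mathcal L$ be the orthogonal complement of the $A_i$. A pair $X,S\succeq0$ is feasible if $X\in I+\mathcal L$ and $S\in I+\mathcal L^\perp$. Its duality gap is
$$\langle X,S\rangle=\mathrm{Tr}X+\mathrm{Tr}S-n.\tag{1}$$
The pair $(I,I)$ lies on the central path and has gap $n$.

A *query* consists of a positive operator $\mathcal H$ and a matrix $R\in S^n$. Its *answer* is the unique solution of the Newton system
$$\mathcal Hu+w=R,\qquad u\in\mathcal L,\quad w\in\mathcal L^\perp.\tag{2}$$
A *Newton algorithm* knows $n$ but not $\mathcal L$. Each query, and the final output $(X,S)$, is an arbitrary measurable function of the earlier answers and a random seed.

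This covers the usual search directions. For scaled iterates $\hat X,\hat S\succ0$, put $\hat EZ=(\hat SZ+Z\hat S)/2$ and $\hat FZ=(\hat XZ+Z\hat X)/2$. Then
$$4\langle\hat EZ,\hat FZ\rangle=2\mathrm{Tr}(Z\hat XZ\hat S)+\mathrm{Tr}\big(Z^2(\hat X\hat S+\hat S\hat X)\big).$$
Hence $\hat F^{-1}\hat E$ is positive whenever $\hat X\hat S+\hat S\hat X\succeq0$. This always holds for the commutative class of [18], which contains the NT and HKM directions. An iteration of the algorithm in [18] makes two queries. Infeasible iterates are also covered, by taking $u=X+\Delta X-I$ and $w=S+\Delta S-I$.

To any pair $(u,w)$ we associate $a=(u+w)/\sqrt2$ and $b=(u-w)/\sqrt2$. Let $Q$ equal $I$ on $\mathcal L$ and $-I$ on $\mathcal L^\perp$. Then (2) becomes
$$a=Mb+z,\quad b=Qa,\qquad M=(I-\mathcal H)(I+\mathcal H)^{-1},\quad z=\sqrt2(I+\mathcal H)^{-1}R.\tag{3}$$
Positivity of $\mathcal H$ is equivalent to $\|M\|<1$. We put
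$$D(M,\mathcal L):=\det(I-MQ)=2^N\frac{\det(\mathcal H|\mathcal L)}{\det(I+\mathcal H)}>0.$$

Suppose that subspaces $\mathcal U\subset\mathcal L$ and $\mathcal V\subset\mathcal L^\perp$ are known, and let $\mathcal W=\mathcal U+\mathcal V$. Write $Q=Q_1\oplus Q_2$ on $\mathcal W\oplus\mathcal W^\perp$. Eliminating the first block of (3) gives a *reduced query* for $\bar{\mathcal L}=\mathcal L\cap\mathcal W^\perp$, with
$$\bar M=M_{22}+M_{21}Q_1(I-M_{11}Q_1)^{-1}M_{12},\qquad D(M,\mathcal L)=\det(I-M_{11}Q_1)D(\bar M,\bar{\mathcal L}).\tag{4}$$
Since $Q_1$ is an isometry, $\|\bar M\|<1$. A query whose reduced right-hand side vanishes gives no information, so we assume that none is made. All the distributions of $\mathcal L$ below have densities. Thus $t$ answers almost surely span spaces $\mathcal U,\mathcal V$ of dimension $t$ each. To *orthonormalize* the answers means to apply Gram–Schmidt to the $u$'s and, separately, to the $w$'s.

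If $\mathcal L=T\mathcal L'$ with $T$ invertible, then $(\mathcal H,R)$ is equivalent to the query $(T^*\mathcal HT,T^*R)$ for $\mathcal L'$. Its answer is $(T^{-1}u,T^*w)$.

We use concentration of Lipschitz functions for Gaussian and spherical measures [23], together with four facts. By $\gamma$ we denote a centered Gaussian element of $S^n$ with covariance $I/N$.

**(F1)** If $g$ is a uniform unit vector in $\mathbb R^n$ and $1\le x\le\sqrt n$, then $|ng^TBg-\mathrm{Tr}B|\le C(\sqrt x\|B\|_F+x\|B\|)$ with probability at least $1-e^{-x}$. This follows from the Hanson–Wright inequality [23].

**(F2)** A nonzero nonnegative polynomial $P$ of degree $q$ in Gaussian variables satisfies $\mathbb P(P\le\delta\,\mathbb EP)\le Cq\delta^{1/q}$ [5].

**(F3)** The expected spectral distribution of $\sqrt n\gamma$ is within $O(1/n)$ of the semicircle law on $[-2,2]$ in Kolmogorov distance [21]. Also, $\mathbb P(\|\sqrt n\gamma\|>2.4)\le e^{-\Omega(n)}$.

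**(F4)** Let $M_\lambda$ be the operator in (3) for $\lambda\mathcal H$, and let $\mathcal Y$ be a subspace. Then $N^C$ values of $\lambda$ suffice to approximate, within $n^{-20}$, every $M_\lambda$ together with the unit ball of $\mathcal Y+M_\lambda\mathcal Y$.

To see (F4), note that outside finitely many $\lambda$ the entries of $M_\lambda$ and of the projector onto this space are bounded rational functions of degree $N^C$. Their total variation is therefore at most $N^C$. At an exceptional $\lambda$, the space is contained in the limit of the nearby spaces.

## 3. The hard problems

**Parameters.** Put
$$\theta=\frac1{\log^3n},\quad Y=\theta\sqrt n,\quad \ell=\frac Y{\log n},\quad \Lambda=n^{1/4},\quad\zeta=\frac{Y\log^2n}n,$$
$$K=\Big\lceil\frac{\sqrt n}{\log^7n}\Big\rceil,\qquad k=\Big\lfloor\frac{\sqrt n}{\log^9n}\Big\rfloor,\qquad r=\lceil\log n\rceil.$$

- **Step 1.** For $j=1,\dots,K+1$, draw independent uniform unit vectors $v_j^+,v_j^-\in\mathbb R^n$. They form *site* $j$. Write $f(v)=vv^T-I/n$.
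- **Step 2.** Let $s_j$ and $d_j$ be the normalizations of $f(v_j^+)+f(v_j^-)$ and $f(v_j^+)-f(v_j^-)$. These two orthogonal matrices are the *ports* of site $j$. Put $s_0=-I/\sqrt n$.
- **Step 3.** For $i=0,\dots,K$, *link* $i$ joins $s_i$ to $d_{i+1}$. Let $p_i$ and $q_i$ be the normalizations of $s_i+d_{i+1}$ and $s_i-d_{i+1}$. Let $T_i$ multiply $p_i$ by $\Lambda$, multiply $q_i$ by $1/\Lambda$, and fix their orthogonal complement.
- **Step 4.** Independently draw a uniform $m$-dimensional subspace $\mathcal L^\bullet\subset S^n$, and set $\mathcal L=T_0T_1\cdots T_K\mathcal L^\bullet$.

Thus $p_i$ is nearly in $\mathcal L$ and $q_i$ is nearly in $\mathcal L^\perp$. A long step along $p_0$ lowers the primal objective but creates a negative eigenvalue near $v_1^-$. Adding $p_1$ repairs it and creates one near $v_2^-$, and so on. Lemma 4.12 will show that substantial progress requires reaching the last site.

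The parameters satisfy $kr=o(K)$, $k^2\log n=o(n)$, $\Lambda^2\zeta=o(1)$, and
$$K\log^2n+r\theta Y+r\zeta Y^2=o(\ell),\qquad \Lambda r\zeta Y+Y/\Lambda=o(\sqrt\ell).\tag{5}$$
Except with probability $n^{-\omega(1)}$, the site vectors satisfy
$$\Big\|\sum_vvv^T\Big\|\le2,\qquad\sum_{v'\ne v}(v^Tv')^2\le Y/n\quad\text{for every }v.\tag{6}$$
A family of sites is *separated* if the second inequality holds with $\zeta$ in place of $Y/n$.

A pair $x^0=(u^0,w^0)$ has a representative $x^i$ at each *level* $i$, defined by
$$u^i=T_iu^{i+1},\qquad w^i=T_i^{-1}w^{i+1}.$$
We write $\bullet$ for level $K+1$. An answer for $\mathcal L$ is represented at level $i$ by an answer for $T_i\cdots T_K\mathcal L^\bullet$.

Let $\Pi_i$ project onto the plane of $p_i,q_i$, and let $F_i$ be the reflection that exchanges $s_i$ and $d_{i+1}$. The *increment* $x^i-x^{i+1}$ has its components in this plane. Its norm is at most the *amplitude*
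$$\rho_i=\|\Pi_ix^i\|_F+\|\Pi_ix^{i+1}\|_F.$$
We use the same notation for tuples of pairs.

## 4. Complexity analysis

### 4.1. Technical results

**Lemma 4.1** *For separated sites, $\sum_{j\ne i}\|\Pi_i\Pi_j\|=O(\zeta)$. With $\kappa=(\Lambda^2-1)/(\Lambda^2+1)$,*
$$\Pi_ib^{i+1}=\tfrac12(\Lambda+\Lambda^{-1})\Pi_i(b^i-\kappa F_ia^i),\tag{7}$$
$$\rho_i\le C\big(\|\Pi_ia^i\|_F+\|\Pi_ib^{i+1}\|_F\big),\qquad\Big(\sum_i\rho_i^2\Big)^{1/2}\le C\Lambda\|x^\bullet\|_F.\tag{8}$$
*Each $T_i\cdots T_K$ and its inverse have norm $O(\Lambda)$. The corresponding statements hold if some links are deleted or use $\Lambda/2$.*

**Proof** The first claim follows from $s_j\perp d_j$ and $\langle f(v),f(v')\rangle=(v^Tv')^2-1/n$. Identity (7) is checked along $p_i$ and $q_i$. It bounds $\Pi_ib^i$ as required in (8). The quantity $\|\Pi_ia\|_F^2-\|\Pi_ib\|_F^2=2\langle\Pi_iu,\Pi_iw\rangle$ is the same at levels $i$ and $i+1$, which bounds $\Pi_ia^{i+1}$. Finally,
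$$\rho_i\le2\Lambda\Big(\|\Pi_ix^\bullet\|_F+\sum_{j>i}\|\Pi_i\Pi_j\|\rho_j\Big).$$
The remaining bounds follow because $\Lambda\zeta=o(1)$ and the planes are nearly orthogonal. □

In the next two lemmas, $\mathcal L$ is a uniform subspace of dimension $d$ in a space of dimension $2d\le N$.

**Lemma 4.2** *If $\|M\|<1$ and $p\ge1$, then $\mathbb E\,D(M,\mathcal L)^p\le N^{Cp^2}$.*

**Proof** Choose uniform unit vectors $e\in\mathcal L$ and $e'\in\mathcal L^\perp$. They form a uniform orthonormal pair. Applying (4) twice gives
$$D(M,\mathcal L)=(1-\langle e,Me\rangle)(1+\langle e',M'e'\rangle)D(M'',\bar{\mathcal L}),$$
where $\bar{\mathcal L}$ is conditionally uniform. The contraction $M'$ differs from a compression of $M$ by rank at most one, so $|\mathrm{Tr}M'-\mathrm{Tr}M|\le3$.

The two quadratic forms have conditional means $\mathrm{Tr}M/(2d)+O(1/d)$ and are sub-Gaussian with variance parameter $O(1/d)$. Since $1+x\le e^x$, the product of the first two factors has $p$th moment at most $e^{Cp^2/d}$. Induction on $d$ completes the proof. □

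**Lemma 4.3** *Let $\mathcal H_1,\dots,\mathcal H_t$ be positive, $t\le k$, and $J=\prod_l\det(\mathcal H_l|\mathcal L)$.*

*(i) For orthonormal $e,e'$, the mean of $J$ over subspaces with $e\in\mathcal L$ and $e'\perp\mathcal L$ is at most $N^{Ck}\mathbb EJ$.*

*(ii) For $\Sigma\succ0$, put $\Phi(\Sigma)=\mathbb E\prod_l\det(\Sigma^{1/2}\mathcal H_l\Sigma^{1/2}|\mathcal L)$. If $\Sigma,\Sigma'$ have spectra in $[N^{-2},N^2]$ and $\mathrm{rank}(\Sigma-\Sigma')\le q$, then $\Phi(\Sigma')\le N^{Ckq}\Phi(\Sigma)$.*

**Proof** Write $\mathcal L=(\mathcal L\cap e^\perp)+\mathbb R(e+xg)$, where $x>0$ and the unit vector $g$ is orthogonal to $e$ and to $\mathcal L\cap e^\perp$. The variable $x$ is independent of the other ingredients. Its square is a ratio of independent $\chi^2_d$ variables, so its density is bounded below on $[1,1+1/N]$.

We have $\mathbb E(J\mid x)=P(x)/(1+x^2)^t$, where $P$ is a nonnegative polynomial of degree at most $2t$. Let $[P]$ be the sum of the absolute values of its coefficients. Polynomial extrapolation from $[1,1+1/N]$ gives
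$$N^{-Ck}[P]\le\mathbb EJ\le\sup_x\mathbb E(J\mid x)\le[P].$$
The values $x=0$ and $x=\infty$ correspond to $e\in\mathcal L$ and $e\perp\mathcal L$. Apply this first to $e$ and then, after the reduction (4), to $e'$. In the second application the degrees of freedom differ by one, which does not affect the estimate. This proves (i).

Stretching the direction $e$ by a factor $\mu$ replaces $P(x)$ by $\mu^{2t}P(x/\mu)$. If $\mu^{\pm1}\le N^2$, this changes $\mathbb EJ$ by a factor at most $N^{Ck}$. Up to an orthogonal factor on the right, $\Sigma'^{1/2}$ equals $\Sigma^{1/2}$ times $q$ such stretches. This proves (ii). □

The next lemma controls the answers without reference to the conditioning of the queries.

**Lemma 4.4** *Run a deterministic algorithm for $k$ queries on a uniform $\mathcal L$. Let $(u_t,w_t)$ be the orthonormalized answers, and let $\mathcal W_t$ be the span of the first $t$ pairs.*

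*(i) Given $t$ answers, $\mathcal L$ has density proportional to $\prod_{l\le t}\det(\mathcal H_l|\mathcal L)$ with respect to the uniform law on the consistent subspaces.*

*(ii) With auxiliary randomness, one can define adapted matrices $\gamma_t$ and decreasing events $\mathcal E_t$, with $\mathbb P(\mathcal E_k)\ge1-n^{-2}$, as follows. Given the past, the law of $\gamma_t$ restricted to $\mathcal E_t$ is at most $N^{Ck}$ times the law of $\gamma$. On $\mathcal E_t$,*
$$\|b_t-\gamma_t\|_F\le C\sqrt K/n,\qquad\mathrm{dist}(b_t,\mathbb R\gamma_t+\mathcal W_{t-1})\le1/N.$$

**Proof** Consider first one query, with $R\ne0$, in dimension $2d$. The answer $u$ is the zero of an affine map on $\mathcal L$ whose Jacobian has absolute value $\det(\mathcal H|\mathcal L)$. Let $\sigma_j$ be the area of the $j$-sphere. Averaging Lebesgue measure on $\mathcal L$ gives $(\sigma_{d-1}/\sigma_{2d-1})\|u\|_F^{-d}du$. Given $u\in\mathcal L$ and $w\perp u$, the coordinates of $w$ in $\mathcal L\cap u^\perp$ have density $(\sigma_{d-1}/\sigma_{2d-2})\|w\|_F^{1-d}$ at zero. By the coarea formula, the joint law of the answer and the remaining subspace is
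$$\frac{\sigma_{d-1}^2}{\sigma_{2d-1}\sigma_{2d-2}}(\|u\|_F\|w\|_F)^{1-d}\,\delta(\langle u,w\rangle)\det(\mathcal H|\mathcal L)\,du\,d\bar{\mathcal L},\qquad w=R-\mathcal Hu.\tag{9}$$
Applying this to the successive reduced queries proves (i).

Replacing $\mathcal H$ by $\lambda\mathcal H$ divides $u$ by $\lambda$. Let $\lambda\in e^{\mathbb Z/N}$ be nearest to $\|u\|_F/\|w\|_F$. We bound (9) for the rescaled query, separately for each value of $\lambda$.

Write $b=s\hat b$ and $a=s\hat a$, with unit $\hat a,\hat b$. For each $\hat b$, the equation $\|sM\hat b+z\|_F=s$ has exactly one positive root. At this root, the derivative of $\langle u,w\rangle$ in $s$ is $-s\omega$, where $\omega=1-\langle\hat a,M\hat b\rangle$. Moreover, $du=2^d\,db/\det(I+\lambda\mathcal H)$, and the choice of $\lambda$ gives $(\|u\|_F\|w\|_F)^{1-d}\le2s^{2-2d}$. By Stirling's formula, the density of $(\hat b,\bar{\mathcal L})$ relative to the uniform laws is at most $N^CD(M,\mathcal L)/\omega$.

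On the plane of $u,w$, the contraction $M_{11}Q_1$ has diagonal entry $1-\omega$ in the direction $\hat a$. Its off-diagonal entries are thus at most $\sqrt{2\omega}$ in absolute value, and $\det(I-M_{11}Q_1)\le4\omega$. By (4), the density is at most
$$N^CD(\bar M,\bar{\mathcal L}).\tag{10}$$

Let $D_t$ be the determinant in (10) for the $t$th query. Put $J_t=D_1\cdots D_t$, and let $Z_t$ be its uniform mean over the subspaces consistent with $t$ answers, with $Z_0=1$. The conditional density in (i) is $J_t/Z_t$. By (4), Lemma 4.2, and Hölder's inequality, every product of at most $3k$ factors from $D_1,\dots,D_t$ has uniform mean at most $N^{Ck^2}$ over these subspaces.

Suppose that $Z_{t-1}\ge N^{-Ck}$. Represent a uniform reduced subspace as the range of a Gaussian matrix. Then $\|u\|_F^2/\|w\|_F^2$ is a ratio of nonnegative polynomials of degree at most $2N$. By (F2) and Markov's inequality, $\lambda$ lies in a set of $O(N^5)$ values determined by the past, except with uniform probability $e^{-N^2}$. By Cauchy–Schwarz, the exception has conditional probability at most $N^{-3}$.

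For each of these values, (10) bounds the conditional density of $\hat b$ by $N^CZ_t/Z_{t-1}$. Hence $Z_t\ge N^{-C'}Z_{t-1}$ except with probability $2N^{-3}$. This maintains the assumed lower bound. In the other direction, use $D_t\le B+B^{-k}D_t^{k+1}$ with $B=N^{C''k}$. Lemma 4.3(i) gives
$$Z_t\le BN^{Ck}Z_{t-1}+B^{-k}N^{Ck^2}\le N^{O(k)}Z_{t-1}.$$

Thus, outside the exceptional events, $\hat b$ has density at most $N^{O(k)}$ on the unit sphere of $\mathcal W_{t-1}^\perp$. Take an independent copy of $\gamma$ and replace the direction of its component in $\mathcal W_{t-1}^\perp$ by $\hat b$. Call the result $\gamma_t$. It has the required law, and $\|\gamma_t-\hat b\|_F\le C\sqrt K/n$ except with probability $e^{-K}$. Finally, $\|\hat b-b_t\|_F\le1/N$. □

**Lemma 4.5** *Run a deterministic algorithm for $t\le k$ queries on $T\mathcal L^\bullet$, where $\det T=1$. Let $p_T$ be the density of the answers relative to their law for $T=I$. For the orthonormalized answers, put*
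$$\Psi(T)=-\frac N4\Big(\log\det\mathrm{Gram}(T^{-1}u_l)+\log\det\mathrm{Gram}(T^*w_l)\Big).$$
*If two such operators $T,T'$ and their inverses have norm at most $N$, and $\mathrm{rank}(T-T')\le q$, then*
$$\log(p_T/p_{T'})=\Psi(T)-\Psi(T')+O(kq\log n).$$

**Proof** Put $\Sigma=TT^*$. The subspace $T\mathcal L^\bullet$ has density $\det(\Sigma^{-1}|\mathcal L)^{-m}$ [6], and $p_T$ is the mean of this function under the law in Lemma 4.4(i).

Let $g_U,g_V$ be the two Gram determinants. Let $\bar\Sigma^{-1}$ be the Schur complement of the $\mathcal U$-block in $\Sigma^{-1}|\mathcal V^\perp$. Then
$$\det(\Sigma^{-1}|\mathcal L)=g_U\det(\bar\Sigma^{-1}|\bar{\mathcal L}),\qquad\det\bar\Sigma=g_U/g_V.$$
The image of a uniform subspace under $\bar\Sigma^{1/2}$ has density $(\det\bar\Sigma)^{-(m-t)/2}\det(\bar\Sigma^{-1}|\bar{\mathcal L})^{-(m-t)}$. Up to a factor independent of $T$, we obtain
$$p_T=g_U^{-(m+t)/2}g_V^{-(m-t)/2}\Phi(\bar\Sigma),$$
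where $\Phi$ is formed from the reduced operators. Passing to $T'$ changes $\bar\Sigma$ by rank $O(q)$ and changes $g_U,g_V$ by factors $N^{O(q)}$. Lemma 4.3(ii) completes the proof. □

### 4.2. Distant sites remain hidden

Fix a deterministic algorithm making $k$ queries on the problem of Section 3. At time $t$, put $\tau=1+4rt$. The *data* are the first $t$ answers and the sites $1,\dots,\tau$. The other sites are *hidden*.

The data determine the answers at level $\tau$. Let $x=(u_l,w_l)_{l\le t}$ be their orthonormalization, and let $\mathcal W$ be their span. Amplitudes in this subsection refer to this tuple. For $\xi,\xi'\in\mathbb R^t$, define
$$b(\xi)=\sum_l\xi_lb_l,\qquad\alpha(v)=n(\langle f(v),a_l\rangle)_l,\qquad\eta(v)=n(\langle f(v),b_l\rangle)_l,$$
$$P_\xi=(1+|\xi|^2/n)I-b(\xi)^\circ,\qquad A(\xi',\xi)=P_{\xi'}^{-1/2}P_\xi^{1/2}.$$
Constants $C_1$ and then $C_2$ will be fixed in Lemma 4.11. Let $\mathbb B=\{\xi:|\xi|\le10C_1Y\}$. The state at time $t$ is *good* if (6) and the following conditions hold.

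**(G1)** $\rho_i\le C_1Y/n$ for $i\ge\tau$, and $n|\langle s_{K+1},b(\xi)\rangle|\le\ell$ for unit $\xi$.

**(G2)** For unit $\xi$, we have $\|b(\xi)^\circ\|\le3/\sqrt n$ and $|\mathrm{Tr}\,b(\xi)|\le1$. For $\xi\in\mathbb B$, we have $\big|\log\det P_\xi-|\xi|^2/2\big|\le C_2\theta Y$.

**(G3)** For each hidden $v$ and $\xi\in\mathbb B$, let $v(\xi')$ be the normalization of $A(\xi',\xi)v$. Then $\eta(v(\xi'))-\xi'$ and $\alpha(v(\xi'))$ are $C_2\theta$-Lipschitz on $\mathbb B$. Moreover, $\sum_{v'\ne v}(v'^TA'^TAv)^2\le C_2Y/n$ for any two matrices $A,A'$ of this form.

Let $\pi_\xi$ be the law of $P_\xi^{-1/2}g/|P_\xi^{-1/2}g|$ for a uniform unit vector $g$, and also its density. This change of measure is standard for spherical integrals [10]. The map $v\mapsto v(\xi')$ carries $\pi_\xi$ to $\pi_{\xi'}$.

**Lemma 4.6** *Assume (G2), and let $\xi\in\mathbb B$.*

*(i) If $|\eta(v)|=O(Y)$, then*
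$$\log\pi_\xi(v)=\tfrac14|\eta(v)|^2-(\tfrac14+o(1))|\xi-\eta(v)|^2+O(\theta Y).$$

*(ii) For fixed $B$, we have $|nv^TBv-\mathrm{Tr}B|\le C(|\xi|+\ell)\|B\|_F$ with $\pi_\xi$-probability at least $1-e^{-2\ell}$.*

*(iii) $|\alpha(v)|=O(\ell)$ with $\pi_\xi$-probability at least $1-e^{-\ell}$.*

**Proof** We have $\pi_\xi(v)=(\det P_\xi)^{1/2}(v^TP_\xi v)^{-n/2}$ and $v^TP_\xi v=1+\xi^T(\xi-\eta(v))/n$. Expanding the logarithm gives (i).

For (ii), apply (F1) to $P_\xi^{-1/2}BP_\xi^{-1/2}$. Then use $\|P_\xi-I\|\le4|\xi|/\sqrt n$ and the bound $\sqrt n\|B\|_F$ for the nuclear norm of $B$.

For (iii), let $a$ be a unit combination of the $a_l$. Since $a\perp b(\xi)$,
$$\mathrm{Tr}(a^\circ P_\xi^{-1})=\langle a^\circ,b(\xi)^\circ\rangle+O(\theta^2\sqrt n)=O(\theta Y).$$
Apply (F1) on a net of $5^t$ such combinations. □

Lemma 4.5 applies at level $\tau$ with $T=T_\tau\cdots T_K$. To evaluate $\Psi$, put
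$$G_i=\tfrac N2\|\Pi_ib^i\|_F^2,\qquad E_i=\tfrac N2\|\Pi_ib^{i+1}\|_F^2,\qquad E_{\max}=\max_{i\ge\tau}E_i.$$
In a good state, Lemma 4.1 gives
$$\Pi_ix^i=\Pi_ix+O(\zeta Y/n),\tag{11}$$
$$\|\Pi_ix\|_F+\Lambda\|\Pi_i(b-\kappa F_ia)\|_F=O(Y/n).\tag{12}$$

**Lemma 4.7** *Start from a good state. Keeping the data fixed, form a second chain by changing or deleting the links in a set $\mathcal I$ of size $O(r)$. Suppose that its sites are separated and that its changed links satisfy (12). Then it also satisfies (11), and*
$$\Psi-\Psi'=\sum_{i\in\mathcal I}\big[(G_i-E_i)-(G_i'-E_i')\big]+o(\ell+E_{\max}),$$
*where primes refer to the second chain and deleted links contribute $G_i'-E_i'=0$.*

**Proof** By (7), (8), and (12), $\rho_i'\le O(Y/n)+C\Lambda\zeta\max_{j<i}\rho_j'$. Hence all $\rho_i'=O(Y/n)$, and (11) follows.

For $i\notin\mathcal I$, put $\delta_i=\|\Pi_i(x'^i-x^i)\|_F$. The increment of this link changes by at most $\Lambda\delta_i$. Therefore
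$$\delta_i\le\frac{CY}n\sum_{j\in\mathcal I}(\|\Pi_i\Pi_j\|+\|\Pi_i\Pi_j'\|)+\Lambda\sum_{j<i,\ j\notin\mathcal I}\|\Pi_i\Pi_j\|\delta_j,$$
and summation gives $\sum_i\delta_i=O(r\zeta Y/n)$. We also have $|G_i'-G_i|\le CnY\delta_i$ and $|\sqrt{E_i'}-\sqrt{E_i}|\le Cn\Lambda\delta_i$. By (5), the unchanged links contribute $o(\ell+E_{\max})$.

Write the two Gram matrices in $\Psi$ as $I+B_1$ and $I+B_2$. Since $\|a\|_F^2-\|b\|_F^2$ does not depend on the level,
$$-\tfrac N4\mathrm{Tr}(B_1+B_2)=\sum_i(G_i-E_i).$$
The nuclear norms of $B_j$ and $B_j'$ are $O(KY^2/n^2)$, and that of their difference is $O(rY^2/n^2)$. Replacing the log-determinants by traces thus changes $\Psi-\Psi'$ by $O(rK\theta^4)=o(\ell)$. □

Call a good state *very good* if $E_{\max}\le\ell$.

**Corollary 4.8** *The state is good but not very good with probability at most $e^{-\ell/4}$.*

**Proof** Suppose that $E_i=E_{\max}>\ell$. Replace $\Lambda$ by $\Lambda/2$ in link $i$. Condition (12) persists, and $G_i'=G_i$. By (7), $\Pi_ib'^{\,i+1}=\frac12\Pi_ib^{i+1}+O(\rho_i/\Lambda)$, so $E_i'=(1/4+o(1))E_i$.

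Lemmas 4.5 and 4.7 give $p_T\le e^{-\ell/2}p_{T'}$. Integrate over the sites and answers, use that $p_{T'}$ is a probability density, and sum over $i$. □

The following lemma is the core of the proof. It transfers large-deviation bounds from $\pi_\xi$ to a distant site, for events that may depend on everything the algorithm has seen.

**Lemma 4.9** *Let $v$ belong to a site $j\ge\tau+r+1$, and let $y\le2C_1Y$. Let $\mathcal A$ be an event determined by the data and the sites. Suppose that $\pi_\xi\{v:\mathcal A\}\le e^{-\ell}$ for all data satisfying (G2), all values of the other site vectors, and all $|\xi|\le y+1$. Then*
$$\mathbb P(\text{the state is very good},\ |\eta(v)|\le y,\ \mathcal A)\le e^{-\ell/2}.$$

**Proof** Fix a very good state. We delete the links at site $j$ and then move the other sites within distance $r$ of $j$. Call these sites the *buffer*.

For a port $e$, put $\eta^e=(\eta(v^+)\pm\eta(v^-))/\sqrt2$, with the sign used to define $e$. Define $\alpha^e$ similarly. By (G1) and (11), $|\eta|\le2C_1Y$ at every hidden vector. If link $i$ has ports $e,e^*$, then
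$$G_i=\tfrac14(|\eta^e|^2+|\eta^{e^*}|^2)+O(\zeta Y^2).\tag{13}$$
By (7), the two mismatches $\eta^e-\kappa\alpha^{e^*}$ and $\eta^{e^*}-\kappa\alpha^e$ determine $\sqrt{E_i}$ up to $O(\Lambda\zeta Y)$.

For each vector $\nu$ of the buffer or of site $j$, let $\xi_\nu$ be $\eta(\nu)$ rounded to a grid of mesh $n^{-10}$. Replace each buffer vector by $\nu'=\nu(\xi_\nu')$, where $\xi'_\nu=\xi_\nu+h_\nu$. At each buffer port, we require the resulting changes to satisfy
$$\Delta\eta^e=\begin{cases}\kappa\,\Delta\alpha^{e^*}&\text{if $e$ is still linked to a port }e^*,\\-\eta^e&\text{if $e$ is unlinked.}\end{cases}\tag{14}$$
Outside the buffer, $\Delta\alpha=0$.

Express $h$ in port coordinates. By (G3), system (14) has the form $h=h_0+F(h)$, where $h_0$ is supported on the unlinked ports and $F(0)=0$. The map $F$ is $O(\theta)$-Lipschitz in the maximum norm over ports, and it couples only equal or neighboring sites. The contraction principle gives a solution with all $\xi_\nu'\in\mathbb B$.

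This solution decays by a factor $O(\theta)$ per site away from the unlinked ports. It is therefore at most $n^{-10}$ at a buffer site linked to an unmoved site. Round the $\xi_\nu'$ to the grid. Up to $n^{-8}$, all mismatches of the retained links are now preserved, and $\eta^e$ vanishes at the unlinked buffer ports.

The second chain does not involve site $j$. Its sites are separated by (G3), and its links satisfy (12). The $E_i$ of its changed links increase by $o(\ell)$ in total, while the deleted links had $E_i\ge0$. Lemma 4.7 and (13) give
$$\Psi-\Psi'\le\frac14\sum_{\text{buffer and site }j}|\eta(\nu)|^2-\frac14\sum_{\text{buffer}}|\eta(\nu')|^2+o(\ell).$$
Since $T-T'$ has rank $O(r)$, Lemmas 4.5 and 4.6(i) imply
$$p_T\le e^{o(\ell)}p_{T'}\prod_{\nu\in\text{site }j}\pi_{\xi_\nu}(\nu)\prod_{\nu\in\text{buffer}}\frac{\pi_{\xi_\nu}(\nu)}{\pi_{\xi_\nu'}(\nu')}.\tag{15}$$

There are $\exp(O(kr\log n))=e^{o(\ell)}$ choices of the grid parameters. Fix one, and integrate the right-hand side of (15) over $\mathcal A$. Integration over site $j$ contributes at most $e^{-\ell}$. Each remaining ratio is the Jacobian of $\nu\mapsto\nu'$. After this change of variables, the integral of $p_{T'}$ over the remaining sites and the answers is at most one. Summing over the parameters gives $e^{-\ell+o(\ell)}$. □

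### 4.3. The effect of one more query

Given all the sites, the algorithm is a deterministic algorithm on the uniform subspace $\mathcal L^\bullet$. Let $\gamma_l$ and $\mathcal E_l$ be supplied by Lemma 4.4 at this level.

Let $(\mathcal H,R)$ be query $t+1$, written at level $\tau$. For a hidden vector $v$, put
$$\mathcal Y_v=\mathcal W+\mathrm{span}\{I,\ R,\ \gamma_{t+1},\ f(v'):v'\ne v\},\qquad\mathcal Z=\mathcal Y_v+M_\lambda\mathcal Y_v.$$
A *word* is a possibly empty product of elements of $\mathcal Z$ with spectral norm at most $1/2$. Call $v$ *typical* if, for all $\lambda>0$, all words $B,B'$, and all $Z\in\mathcal Z$,
$$|nv^TBZB'v-\mathrm{Tr}(BZB')|\le Y\|Z\|_F,\tag{16}$$
$$\sum_{v'\ne v}(v'^TBv)^2\le Y/n,\qquad|\langle f(v),M_\lambda f(v)\rangle-\mathrm{Tr}M_\lambda/N|\le\theta.\tag{17}$$

**Lemma 4.10** *Outside an event of probability $n^{-\omega(1)}$, the following holds. If the state at time $t<k$ is good and $\mathcal E_{t+1}$ occurs, then all vectors of sites $j\ge\tau+r+2$ are typical, and $\rho_i=O(\ell/n)$ for $i\ge\tau+r+2$.*

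**Proof** By Corollary 4.8, we may assume that the state is very good. Lemmas 4.6(iii) and 4.9 give $|\alpha(v)|=O(\ell)$ at all sites $j\ge\tau+r+1$. Then (7), (8), (11), and $E_{\max}\le\ell$ give the amplitude bound and $|\eta(v)|=O(\ell)$ for $j\ge\tau+r+2$. For the unlinked port $s_{K+1}$, we use (G1).

Now fix the data, the other site vectors, and a value of $\gamma_{t+1}$. Let $v$ have law $\pi_\xi$ with $|\xi|=O(\ell)$. Words longer than $10\log n$ are negligible, and $\dim\mathcal Z=O(K)$. By (F4), a net of $\exp(O(K\log^2n))=e^{o(\ell)}$ tests suffices for (16) and (17).

Each test holds with room to spare, except with probability $e^{-2\ell}$:

- For (16), this is Lemma 4.6(ii).
- For the first part of (17), apply (F1) to a positive semidefinite matrix which, under (6), has trace $O(K)$ and norm $O(1)$.
- For the second part, the function is $4$-Lipschitz on the sphere and has uniform mean $\mathrm{Tr}M_\lambda/N+O(1/n)$. This is because $f(g)$ is isotropic among traceless matrices. Also, $v$ is within $O(\ell/\sqrt n)=o(\theta)$ of a uniform vector.

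Lemma 4.9 therefore applies for each fixed value of $\gamma_{t+1}$. By Lemma 4.4(ii), passing from an independent Gaussian to the actual $\gamma_{t+1}$ costs a factor $N^{Ck}=e^{o(\ell)}$. A union bound over the vectors completes the proof. □

We need two more properties of the $\gamma_l$. Let $\mathcal Y$ be spanned by $I$, $R$, $\mathcal W$, and all the $f(v)$. For all $t<k$ and $\lambda>0$,
$$\|\mathrm{Proj}_{\mathcal Y+M_\lambda\mathcal Y}\gamma_{t+1}\|_F=O(\sqrt K/n),\qquad|\langle\gamma_{t+1},M_\lambda\gamma_{t+1}\rangle-\mathrm{Tr}M_\lambda/N|\le\theta.\tag{18}$$
For an independent Gaussian, each test fails with probability at most $e^{-K}$. This absorbs the factors from (F4) and Lemma 4.4(ii).

For $y=O(\theta)$, let $\varphi_y(x)=\log(1+y^2-yx)+yx$ on $[-3,3]$, extended by constants. Its Lipschitz constant is $O(\theta^2)$. Its semicircle mean is $y^2/2$, as follows from
$$\log(1+y^2-2y\cos\phi)=-2\sum_{j\ge1}y^j\cos(j\phi)/j.$$
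For unit $\xi$, put $\gamma(\xi)=\sum_l\xi_l\gamma_l$. Uniformly in $\xi$ and $y$,
$$\|\sqrt n\gamma(\xi)\|\le2.5,\qquad\mathrm{Tr}\,\varphi_y(\sqrt n\gamma(\xi))=ny^2/2+O(\theta Y).\tag{19}$$
Indeed, the trace is $O(\theta^2n)$-Lipschitz in $\gamma(\xi)$. For independent Gaussians, (F3), concentration, and a net give failure probability $e^{-\Omega(n)}$. Lemma 4.4(ii) multiplies this by $N^{Ck^2}=e^{o(n)}$.

Thus (18) and (19) hold on $\mathcal E_k$ outside an event of probability $n^{-\omega(1)}$.

**Lemma 4.11** *For suitable $C_1,C_2$, the state at time $k$ is good with probability at least $1-2n^{-2}$.*

**Proof** At time zero, (6) suffices. Assume that the state at time $t$ is good, and assume $\mathcal E_k$, (18), (19), and the conclusions of Lemma 4.10. We show that the next state is good. Put $\tau'=\tau+4r$.

Let $x^\bullet$ be the new orthonormalized answer at level $\bullet$. For the moment, $x^i$ and $\rho_i$ refer to this single pair. For some $\lambda>0$, we have $\lambda\mathcal Hu^\tau+w^\tau\in\mathbb RR+\mathcal H\mathcal U+\mathcal V$. With $M=M_\lambda$ and $\mathcal Y_0=\mathbb RR+\mathcal W$, this gives
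$$a^\tau=Mb^\tau+z,\qquad z\in\mathcal Y_0+M\mathcal Y_0.\tag{20}$$
By Lemma 4.1, all three terms have norm $O(\Lambda)$.

*The trace of $M$.* Take the inner product of (20) with $\gamma_{t+1}$. We have $a^\bullet\perp b^\bullet$ and $b^\bullet=\gamma_{t+1}+O(\sqrt K/n)$, and all increments lie in $\mathcal Y$. Thus (18) gives $\langle\gamma_{t+1},M\gamma_{t+1}\rangle=O(\Lambda\sqrt K/n)$. Consequently $\mathrm{Tr}M/N=O(\theta)$, and $\langle f(v),Mf(v)\rangle=O(\theta)$ for every typical $v$.

*Decay of the amplitudes.* Put $\mu_i=\max_{j\ge i}\rho_j$. Let $i\ge\tau+r+2$, and let $v$ belong to site $i$ or $i+1$. Only the increments of links $i-1,i,i+1$ can involve $f(v)$, and $a^\tau-a^{i-1}$ contains none of them. By (20),
$$a^{i-1}=Z+cMf(v)+O(Y/n),\qquad Z\in\mathcal Z,\quad|c|=O(\mu_{i-1}).\tag{21}$$
Comparing norms gives $\|Z\|_F=O(1+K\mu_{i-1})$. Since $KY/n\le\theta$, inequality (16) with empty words yields $|\langle f(v),a^{i-1}\rangle|\le CY/n+C\theta\mu_{i-1}$.

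The same bound holds for $\|\Pi_ia^i\|_F$. It also holds for $\|\Pi_ib^{i+1}\|_F$, by (18) and Lemma 4.1. From (8),
$$\mu_i\le CY/n+C\theta\mu_{i-1}.$$
Starting from $\mu_i=O(\Lambda)$ and iterating $r$ times, we obtain $\mu_{\tau'}\le C'Y/n$. The constant $C'$ does not depend on $C_1$ or $C_2$.

*Conditions (G1) and (G2).* The old answers have amplitudes $O(\ell/n)=o(Y/n)$ on links $i\ge\tau'$. Amplitudes $O(Y/n)$ change a Gram matrix by $O(KY^2/n^2)$ in Frobenius norm. Hence orthonormalizing at level $\tau'$ instead of level $\bullet$ multiplies the tuple by triangular matrices $I+O(KY^2/n^2)$. The same holds for the old tuple at level $\tau$. The amplitude bound in (G1) follows with $C_1=2C'$.

For the new orthonormalized tuple and unit $\xi$, we now have
$$b(\xi)=\gamma(\xi)+e+g,\qquad\|e\|_F=O(K/n),\qquad g=\sum_vc_vf(v),\quad|c_v|=O(Y/n).\tag{22}$$
Here $g$ is a sum of increments, so $\langle s_{K+1},g\rangle=O(\zeta Y/n)$. Together with (18), this completes (G1) and shows that $\mathrm{Tr}\,b(\xi)=O(K/\sqrt n)$. In particular, (22) also holds for $b(\xi)^\circ$.

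By (6), $\|g\|=O(Y/n)$, so (19) gives the norm bound in (G2). The nuclear norm of $g$ is $O(KY/n)$. Thus $e$ and $g$ change the trace in (19) by $O(\theta^2K)$. With $y=|\xi|/\sqrt n$, we have
$$\log\det P_\xi=\mathrm{Tr}\,\varphi_y\big(\sqrt n\,b(\xi/|\xi|)^\circ\big),$$
which proves (G2).

*Condition (G3).* Let $v$ belong to a site beyond $\tau'$. At level $\tau'$, the old answers lie in $\mathcal Z$. As in (21), the new $a^{\tau'}$ is within $O(Y/n)$ of $\mathcal Z$, and so is $b^{\tau'}$. Thus every unit element of the new span is within $O(Y/n)$ of $\mathcal Z$.

By Lemma 4.4(ii), $b^{\tau'}$ is also within $1/N$ of $\mathcal Z+\mathbb Rf(v)$. Orthonormalization mixes in $a^{\tau'}$ only with coefficient $O(KY^2/n^2)$. Therefore, for unit $\xi$,
$$b(\xi)^\circ=Z+c\,vv^T+O(\theta/n),\qquad Z\in\mathcal Z.\tag{23}$$
Taking the inner product with $f(v)$ and using (16) and (22) shows that $|c|=O(Y/n)$.

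Let $A=A(\xi',\xi)$, and let $\dot A$ be its derivative in $\xi'$ along a unit vector $h$. In spectral norm,
$$A=I+O(\theta),\qquad\sqrt n\dot A=\tfrac12\sqrt n\,b(h)^\circ+O(\theta).\tag{24}$$
The binomial series expresses $A$, $\sqrt n\dot A$, and $A'^TA$ as combinations of products, with bounded sum of absolute coefficients. The factors can be scaled to have norm at most $1/4$. By (23), each has the form $B_i+c_ivv^T+O(\theta/\sqrt n)$, where $B_i\in\mathcal Z$ and $c_i=O(\theta)$. Moreover,
$$\prod_{i=1}^q(B_i+c_ivv^T)\,v=B_1\cdots B_qv+\sum_{i=1}^qc_i\Big(v^T\prod_{j>i}(B_j+c_jvv^T)\,v\Big)B_1\cdots B_{i-1}v.$$
Hence each of the three matrices, say $\Gamma$, satisfies $\Gamma v=\tilde\Gamma v+O(\theta/\sqrt n)$. Here $\tilde\Gamma$ is a combination of words with bounded coefficient sum, and $\|\tilde\Gamma-\Gamma\|=O(\theta)$. The second part of (G3) follows from (17) and (6).

Let $W$ be the traceless part of a unit element of the new span. By (16) and (24),
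$$nv^TA^TWAv=O(Y),\qquad2nv^TA^TW\dot Av=\langle W,b(h)^\circ\rangle+O(\theta).$$
Also, $|Av|^2=1+O(\theta)$, with derivative $O(n^{-1/2})$. Thus the derivative of $nv(\xi')^TWv(\xi')$ is $\langle W,b(h)^\circ\rangle+O(\theta)$. The $a_l,b_l$ are orthonormal and $|\mathrm{Tr}\,b(h)|\le1$, so this is the first part of (G3).

The constants obtained for (G2) and (G3) depend only on $C_1$, and they determine $C_2$. A union bound over $t$ completes the proof. □

### 4.4. The lower bound

**Lemma 4.12** *Except with probability $n^{-\omega(1)}$, every feasible pair with gap at most $n$ satisfies*
$$\langle X,S\rangle\ge n-O(\theta n)-\sqrt n\big(|\langle d_{K+1},X\rangle|+|\langle d_{K+1},S\rangle|\big).$$

**Proof** Assume (6). Put $T=T_0\cdots T_K$ and
$$\Delta_0=\sqrt n\sum_{i=0}^K(s_i-d_{i+1})=\sum_ic_iq_i,\qquad|c_i|\le2\sqrt n.$$
Apply $T_0,T_1,\dots,T_K$ in turn. By induction and Lemma 4.1, $T_i$ replaces the term $c_iq_i$ by an element of its plane of norm $O(\sqrt n/\Lambda+\Lambda\zeta\sqrt n)=O(\sqrt n/\Lambda)$. Thus $T^*\Delta_0$ has norm $O(\sqrt{nK}/\Lambda)$ and lies in the span $\mathcal F$ of the planes.

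Since $\dim\mathcal F=O(K)$, the projector onto $(\mathcal L^\bullet)^\perp$ has compression at least $I/3$ on $\mathcal F$, except with probability $e^{-\Omega(N)}$. Let $w^\bullet$ be the shortest element of $(\mathcal L^\bullet)^\perp$ whose projection onto $\mathcal F$ is $T^*\Delta_0$. Its component $e$ in $\mathcal F^\perp$ has norm $O(\sqrt{nK}/\Lambda)$, and its direction is uniform by rotational invariance. Hence $\|e\|=O(\sqrt K/\Lambda)=O(\theta)$, except with probability $e^{-\Omega(n)}$.

The matrix $\Delta=(T^*)^{-1}w^\bullet=\Delta_0+e$ lies in $\mathcal L^\perp$. Now $s_j-d_j$ equals $\sqrt2f(v_j^-)$, up to multiples of $f(v_j^\pm)$ with coefficients $O(Y/n)$. By (6),
$$I+\Delta+\sqrt n\,d_{K+1}\succeq-O(\theta)I.$$
Take the inner product with $X$. By (1), $\mathrm{Tr}X\le2n$, and feasibility gives $\langle\Delta,X\rangle=\mathrm{Tr}\Delta=-n+O(\theta n)$. Therefore
$$\mathrm{Tr}X\ge n-O(\theta n)-\sqrt n|\langle d_{K+1},X\rangle|.$$
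The same argument with $p_i$ in place of $q_i$ bounds $\mathrm{Tr}S$. Now apply (1). □

**Theorem 4.13** *Let $n$ be sufficiently large and divisible by 4. Draw the problem of Section 3, which has $n(n+1)/4$ constraints and the central starting point $(I,I)$ with gap $n$. Consider any randomized Newton algorithm that makes at most $\sqrt n/\log^9n$ exact queries (2), with arbitrary positive operators. With probability at least $1-1/n$ over the problem and the random seed, its output is infeasible or satisfies*
$$\langle X,S\rangle\ge\Big(1-\frac1{\log^2n}\Big)n.$$

**Proof** Fix the seed, and add queries if necessary so that exactly $k$ are made. By Lemma 4.11 and Corollary 4.8, the final state is very good with probability at least $1-3n^{-2}$.

The output is determined by the data, and $K+1\ge\tau+r+1$. Apply Lemmas 4.6(ii) and 4.9, with $y=2C_1Y$, to both vectors of the last site and to $B=X$ and $B=S$. Outside an event of probability $4e^{-\ell/2}$,
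$$|\langle d_{K+1},X\rangle|+|\langle d_{K+1},S\rangle|\le\frac{CY}n(\|X\|_F+\|S\|_F).$$
If the output is feasible with gap at most $n$, then $\|X\|_F+\|S\|_F\le2n$ by (1). Lemma 4.12 gives $\langle X,S\rangle\ge n-O(\theta n)$, and $\theta=\log^{-3}n$. □

**Corollary 4.14** *Fix $0<\varepsilon<1$, and let $n$ be large and divisible by 4. Consider randomized Newton algorithms that, on every problem of Section 2, return a feasible pair with gap at most $\varepsilon n$ with probability at least $2/3$. The least worst-case number of queries of such an algorithm lies between $\sqrt n/\log^9n$ and $O(\sqrt n)$.*

**Proof** The lower bound is Theorem 4.13. Path following with the NT direction [17], started at $(I,I)$, gives the upper bound. □

## 5. Concluding remarks

For fixed accuracy, the randomized complexity of SDO with an exact Newton oracle is $\sqrt n$ up to a polylogarithmic factor. Hence no method in this model that solves a bounded or polylogarithmic number of systems per iteration has an $O(n^{1/2-\delta}\log\varepsilon^{-1})$ iteration bound with $\delta>0$. This applies to Mehrotra-type methods with any neighborhood, any step rule, and any way of combining their directions.

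The theorem does not bound the running time of algorithms that read the matrices $A_i$ directly. We have not optimized the power of $\log n$, and we do not obtain a factor $\log\varepsilon^{-1}$ in the lower bound. It also remains to decide whether the result holds with only $O(n)$ constraints.
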